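# Boundary detection in polynomial time through dynamic polygonal scenes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how long a reversible jump sampler must run to restore a binary image with $n$ pixel sites in general position, known greylevels and Gaussian noise. The polygon of Pievatolo and Green is replaced by a *scene*, which may have several components and holes. Each vertex has a prior cost of a large constant times $\log n$, and births and deaths are extended to a move that reverses the colours in one triangle.

We prove an oracle inequality for the ergodic average after polynomially many iterations, starting from the blank image or from any distribution of polynomial relative entropy. The comparison is with all scenes whose edges are crossed at most $s$ times by any line. The degree of the polynomial is large and depends on $s$, but not on the number of vertices. For uniformly random sites and objects built from boundedly many convex sets, this gives the minimax rate up to a logarithmic factor.

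For a fixed polygonal object the chain also reaches equilibrium in polynomial time. By contrast, for some objects and starting distributions, single-vertex samplers on simple polygons need exponential time when the number of vertices is fixed at its true value.

*Keywords and phrases:* Bayesian object restoration, oracle inequality, planar separators, relative entropy, reversible jump MCMC computation.

## 1 Introduction

A Bayesian restoration is in practice the output of a Markov chain that has been stopped after a finite time. When the unknown is an outline, the posterior has many local modes, and good properties of the posterior need not pass to that output.

Pievatolo and Green (1998) fitted a simple polygon with a variable number of vertices to a noisy image, using the reversible jump algorithm of Green (1995). Their experiments suggested two conclusions. Local moves can recover a complicated object from a poor starting configuration, and it is better to let the number of vertices vary than to fix it at a well chosen value. Their theory established convergence without a bound on the time. In this article we prove versions of both conclusions, after enlarging the state space and adding one move.

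The statistical side of the problem is well developed. Korostelev and Tsybakov (1993) give the minimax theory. Brunel (2013) treats convex objects, with an estimator defined by a search over all polygons of a given size on a grid. Li and Ghosal (2017) and Syring and Martin (2020) obtain nearly optimal posterior contraction rates for star-shaped objects. These results do not bound the running time of a sampler.

Fast algorithms are known when dynamic programming applies, as in the wedgelet estimator of Donoho (1999) or the shape grammar of Felzenszwalb (2013). Our question is whether a Metropolis–Hastings chain with blind local proposals can succeed. Chains that change the topology of a polygonal pattern were introduced by Clifford and Nicholls (1994) and Nicholls (1998), and our additional move belongs to that tradition.

Qin (2023) gives general conditions for the geometric ergodicity of trans-dimensional chains. Yang *et al.* (2016) prove rapid mixing in variable selection under conditions on the design; we borrow their idea that a logarithmic complexity penalty can pay for the number of competing moves. Kim and Ročková (2023) and Tan *et al.* (2024) find both fast and slow behaviour in regression trees. We know of no earlier polynomial-time accuracy guarantee for a local sampler of general polygonal outlines.

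Two further ideas are taken from elsewhere. Liu *et al.* (2024) use the decrease of relative entropy to show that a chain can solve an inference problem without having mixed. Mustafa and Ray (2010) and Chan and Har-Peled (2012) use planar separators to analyse geometric local search. Our main task is to show that a poor restoration, however tangled, can be improved by a bounded number of triangle moves across an energy barrier of order $\log n$.

Section 2 defines the model. Section 3 describes the algorithm and states the main theorems. Section 4 derives rates and gives the comparison with a fixed number of vertices, and Section 5 lists what remains open. The proofs are collected in the Appendix.

## 2 The model

Let $D=[0,1]^2$, let $F$ be the set of its four corners, and write $|\cdot|$ for area. The pixel *sites* $x_1,\dots,x_n$ lie in the interior of $D$, off its diagonals. After rescaling the two known greylevels to 0 (white) and 1 (black), the data are

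$$z_i=\theta_i+\varepsilon_i,\qquad \varepsilon_i\ \text{i.i.d.}\ N(0,\sigma^2). \tag{1}$$

The true image $\theta\in\{0,1\}^n$ is arbitrary. We assume that

$$\text{any three sites span a triangle of area greater than } \delta=n^{-8}. \tag{2}$$

Thus a convex set of area at most $\delta$ contains at most two sites.

By a union bound over triples, independent uniform sites violate (2) with probability $O(n^{-5})$. For a square pixel lattice, we attach each observation to a site drawn uniformly from the square of side $n^{-3}$ around the pixel centre. This leaves $z$ and $\theta$ unchanged, and (2) fails with probability $O(n^{-3/2})$.

Call a finite set $V$ in the interior of $D$ *generic* if no three points of $V\cup F$ are collinear and no line through two of them contains a site. A *scene* $G$ is a set of segments, its edges, such that:

- their endpoints lie in $V\cup F$, for a generic $V$ with at most $n$ points;
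- they meet only at common endpoints;
- every endpoint belongs to an even number of them.

The endpoints outside $F$ are the *vertices*. They form the set $V(G)$, of size $k(G)$. A scene determines, and is determined by, the colouring that is white outside $D$ and changes across each edge. We write $G(x)$ for the colour at $x$, and also use $G$ for the black set. Generic simple polygons are scenes, and so is the blank image.

A plane straight-line graph bounded by a convex polygon can be completed to a triangulation without new vertices. If it has $B$ boundary vertices and $I$ interior vertices, the result has $B+2I-2$ triangles. In particular, a *triangulation of $G$*, meaning a triangulation of $D$ on $V(G)\cup F$ that contains the edges of $G$, has $2k(G)+2$ triangles.

Let $\Lambda=\sum_{k\ge0}dv_1\cdots dv_k/k!$ be the usual measure on finite subsets of $D$; its total mass is $e$. Define $\mu$ by integrating over $V$ with respect to $\Lambda$ and counting the scenes with $V(G)=V$. On simple polygons this is the reference measure of Pievatolo and Green. The posterior is

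$$\pi(dG)\propto e^{-U(G)}\mu(dG),\qquad U(G)=\beta k(G)+\Phi(G)+\frac1{2\sigma^2}\sum_{i=1}^n\{z_i-G(x_i)\}^2, \tag{3}$$

where $\Phi$ is any measurable shape penalty. Throughout we assume (1), (2) and

$$\beta\ge1000\log n,\qquad 0\le\Phi\le\log n,\qquad w:=\frac1{4\sigma^2}\le\log n. \tag{4}$$

The angle penalty of Pievatolo and Green is bounded, so it is an admissible $\Phi$ for large $n$. With this choice, the restriction of (3) to simple polygons is their posterior with exponent $\gamma=1$, truncated at $n$ vertices.

## 3 Application of the reversible jump algorithm to scenes

To *reverse* a triangle is to exchange the two colours inside it. This deletes those of its sides that are edges and inserts the others. From a scene $G$ with $k$ vertices, the *triangle move* is as follows.

1. Draw three points independently. Each is uniform on $V(G)\cup F$ with probability $1/2$, and uniform on $D$ otherwise.
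2. Reverse the triangle that they span. Stay at $G$ if two of the points coincide, or if the resulting set of segments $G'$ is not a scene.
3. Suppose that $b_+$ vertices are born and $b_-$ die, so that $k'=k+b_+-b_-$. Accept $G'$ with probability

$$\min\left\{1,\ e^{U(G)-U(G')}\,\frac{(k+4)^{3-b_+}}{(k'+4)^{3-b_-}}\right\}. \tag{5}$$

Inserting a vertex between two neighbours and deleting a vertex are both triangle reversals. The same move can also create, join and separate objects. It costs $O(n)$ arithmetic operations.

Its kernel $P_\triangle$ is reversible for $\pi$. We consider any chain $(X_t)$ with kernel

$$P=\tfrac12P_\triangle+\tfrac12P',$$

where $P'$ leaves $\pi$ invariant. For instance, $P'$ may apply the moves of Pievatolo and Green whenever the scene is a simple polygon. After a burn-in $t_0\ge0$ and a run of length $\tau$, the restoration is

$$\hat\theta(x)=\frac1\tau\sum_{t=t_0+1}^{t_0+\tau}X_t(x).$$

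Let $d(G)$ be the number of sites with $G(x_i)\ne\theta_i$. We measure the quality of a scene by

$$L(G)=w\,d(G)+\beta\{k(G)+1\}.$$

Its *crossing number* is the largest number of its edges crossed by one line. A convex polygon has crossing number 2, however many vertices it has.

The starting distribution enters only through its relative entropy $H$ with respect to $\pi$. Lemma 1 in the Appendix defines an event $\Omega$ for the noise, of probability at least $1-n^{-3}$. On $\Omega$, if $X_0$ has $\mu$-density at most $e^{h_0}$, then

$$H\le h_0+3\beta n. \tag{6}$$

The blank image has $h_0=0$. Any scene with $k$ vertices, after these are displaced uniformly in squares of sufficiently small side $\eta$, has $h_0=2k\log(1/\eta)$. No preliminary estimate is therefore required.

In the next two theorems $C$ is an absolute constant, and probabilities are conditional on the data.

**Theorem 1.** *Assume (1), (2) and (4). Let $s\ge1$ be an integer, let $n\ge Cs^6$, and let $H<\infty$. On $\Omega$, for every scene $Q$ with crossing number at most $s$,*

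$$\frac1\tau\sum_{t=t_0+1}^{t_0+\tau}\Pr\{L(X_t)>200L(Q)\}\le 6n^{-4}+\frac{H\,e^{Cs^6\beta}}{\tau}. \tag{7}$$

*Consequently, if $\tau\ge n^2He^{Cs^6\beta}$, then*

$$E\sum_{i=1}^n|\hat\theta(x_i)-\theta_i|\le200\left[d(Q)+4\sigma^2\beta\{k(Q)+1\}\right]+1. \tag{8}$$

With $\beta=1000\log n$ and a blank start, $n^{O(s^6)}$ iterations suffice. The exponent does not involve $k(Q)$, which may grow like a power of $n$. The kernel uses neither $Q$ nor $s$.

For polygonal objects we also obtain convergence in distribution.

**Theorem 2.** *Assume (1), (2) and (4). Suppose that $d(Q)=0$ for a scene $Q$ with $m$ vertices, that $n\ge C(m+1)^6$, and that $H<\infty$. On $\Omega$, the law of $X_t$ is within $1/n$ of $\pi$ in total variation for all*

$$t\ge(1+H)\,e^{C(m+1)^6\beta}.$$

To see why Theorem 1 holds, divide a triangulation of the current scene into regions of bounded size, with few edges between regions. Replacing the contents of a region by those of $Q$ removes its interior vertices and nearly all its excess errors. New vertices are needed only for the corners of $Q$ and along the border of the region. If the scene is much worse than $Q$, some such replacement, or the reversal of a single triangle, is profitable.

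Erasing a region before redrawing it could spoil a very large number of pixels. We avoid this by first drawing the new picture in small pieces, and then removing the old one around them.

## 4 Examples

Suppose first that the sites are independent and uniform, and that $\theta_i=I(x_i\in O)$ for an object $O\subset D$. Define the risk

$$\mathcal R=E\int_D|\hat\theta(x)-I(x\in O)|\,dx,$$

where the expectation is over the data and the chain. Thresholding $\hat\theta$ at $1/2$ at most doubles this risk.

**Corollary.** *In this setting fix $\sigma$, take $\beta=1000\log n$, and let $X_0$ have $\mu$-density at most $e^n$. There is an absolute constant $C'$ such that the following hold for fixed $\ell$ and $m$ and large $n$.*

*(i) If $O$ is formed from $\ell$ convex subsets of $D$ by unions, intersections and complements, and $\tau\ge n^{C'\ell^6}$, then $\mathcal R\le c(\ell,\sigma)(\log n/n)^{2/3}$.*

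*(ii) If $O$ is a simple polygon with $m$ vertices, and $\tau\ge n^{C'm^6}$, then $\mathcal R\le c(\sigma)\,m\log n/n$.*

Brunel (2013) proves minimax lower bounds of order $n^{-2/3}$ for convex sets and $\log n/n$ for convex polygons with a bounded number of vertices. So one sampler attains the first rate up to a logarithmic factor, and the second up to a constant for fixed $m$. Part (i) allows holes, several objects, arbitrarily thin extensions, and objects cut off by the window.

On the pixel lattice, suppose that the black pixels are those whose centres lie in a convex set. The convex hull of these centres has $O(n^{1/3})$ vertices (Andrews, 1963), and every white centre is at distance at least $1/(2n)$ from it. A slight enlargement of the hull is therefore a scene with $d(Q)=0$ and $s=2$. For fixed $\sigma$, $\beta=1000\log n$ and a blank start, (8) bounds the expected number of misclassified pixels by $O(n^{1/3}\log n)$ after polynomially many iterations.

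We next fix the number of vertices, as Pievatolo and Green did in one of their experiments.

**Theorem 3.** *For every $k\ge8$ there are a simple $k$-gon $O$, a nonempty open set $W\subset D^k$ of simple $k$-gons, and $c>0$ with the following property. Let the sites be independent and uniform, let $\theta_i=I(x_i\in O)$, and fix $\sigma$. Consider any chain on labelled simple $k$-gons that moves at most one vertex per step, preserves the restriction of (3) to these polygons, and starts uniformly in $W$.*

*There is $c'=c'(k,\sigma)>0$ such that, with probability tending to one over the data,*

$$\Pr\{|X_t\triangle O|\ge c\ \text{ for all }t\le e^{c'n}\}\ge1-e^{-c'n}.$$

For the same object and starting distribution, the chain of Section 3 with $\beta=1000\log n$ reaches equilibrium, and risk $O(\log n/n)$, in polynomial time.

## 5 Discussion

The theorems distinguish polynomial from exponential time. Their exponents are far too large to prescribe a run length, and no effort has been made to reduce the constant in (4).

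Three questions are left open. First, our chain varies both the number of vertices and the topology, and the proof uses both freedoms. We do not know whether the original moves on simple polygons suffice. Second, for curved objects we prove that the restoration is accurate, but not that the chain is close to equilibrium. A statement about credible sets would need the latter. Third, the greylevels and $\sigma$ are known here, and a fully Bayesian treatment would update them as well.

## Appendix

Throughout, $n$ exceeds a suitable absolute constant. Each choice of a triangulation, region or ordering is among finitely many alternatives described by polynomial inequalities. It can therefore be made measurably.

### Invariance

We use the standard identity

$$\int\Lambda(dV)\sum_{V_0\subset V}\varphi(V_0,V\setminus V_0)=\iint\varphi(V_0,V_-)\,\Lambda(dV_0)\Lambda(dV_-).$$

Define a measure $\mu_2$ on pairs of scenes by

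$$\int\varphi\,d\mu_2=\int\mu(dG)\int\Lambda(dV_+)\sum_{G':\,V(G')\setminus V(G)=V_+}\varphi(G,G'). \tag{9}$$

By the identity, $\mu_2$ integrates the common, lost and new vertices against three copies of $\Lambda$, and then counts pairs of scenes. Hence it is symmetric in $G$ and $G'$.

With respect to the inner measure in (9), the triangle proposal has density $3!\,2^{-3}(k+4)^{b_+-3}$. So (5) is the Metropolis–Hastings acceptance probability, and detailed balance holds.

### The noise

A change of scene *spoils* a site if it makes a right colour wrong, and *corrects* it in the opposite case.

**Lemma 1.** *There is an event $\Omega$, of probability at least $1-n^{-3}$, on which the following holds. Suppose that $G-G'=I_A-I_B$ at the sites, where $A$ and $B$ are unions of at most $j$ triangles in all, with $j\ge1$. If passing from $G$ to $G'$ spoils $n_s$ sites and corrects $n_c$, then*

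$$U(G')-U(G)\le\beta\{k(G')-k(G)\}+w(3n_s-n_c)+21j\log n. \tag{10}$$

*Proof.* Half-planes cut out at most $n^2$ subsets of the sites, so triangles cut out at most $n^6$. There are thus at most $(j+1)n^{6j}$ vectors $f=I_A-I_B$ for each $j$. Chernoff's bound with parameter $1/(2\sigma^2)$ gives

$$\Pr\Big\{\sum_i\varepsilon_if_i>\tfrac14\sum_i|f_i|+20\sigma^2j\log n\Big\}\le n^{-10j}.$$

Let $\Omega$ be the event that none of these inequalities occurs. Its complement has probability at most $\sum_{j\ge1}(j+1)n^{-4j}\le n^{-3}$.

The sum of squares in (3) changes by $n_s-n_c+2\sum\varepsilon_if_i$, and $\sum|f_i|=n_s+n_c$. The term $\Phi$ changes by at most $\log n$. This gives (10). ∎

From now on we work on $\Omega$. Every scene is a union of at most $2n+2$ triangles on its own vertices and $F$. By (10), $U$ therefore varies by at most $2\beta n$ over all scenes. Also, $\mu$ has total mass at most $e(n+4)^{3(2n+2)}\le e^{\beta n}$. These two bounds prove (6).

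### Patches and routes

Let $S\subset D$ be a triangle with $|S|>\delta$ and barycentric coordinates $\lambda_1,\lambda_2,\lambda_3$. Its *core* is the set where all three coordinates are at least $\delta$. Its three *cells* are the sets where a given pair of coordinates lie in $(0,\delta)$. Each cell has area $2\delta^2|S|>\delta^3$.

A *patch* in $S$ is a triangle with one corner in each cell. In a *random patch* the corners are independent and uniform in their cells.

A patch lies in the interior of $S$ and contains the core in its own interior. Indeed, each of its sides lies in a set $\{\lambda_a<\delta\}$, and continues to do so as its corners slide to those of $S$.

If $|S|\le\delta$, we take the core and the patch to be empty. In either case,

$$\text{at most six sites of the closed triangle }S\text{ lie outside its core.} \tag{11}$$

This follows from (2), because each set $S\cap\{\lambda_a<\delta\}$ is convex and has area at most $2\delta|S|\le\delta$.

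**Lemma 2.** *Let $\xi=(\xi_1,\dots,\xi_y)$ be uniform on a product of disjoint subsets of $D$, each of area at least $\delta^3$. Suppose that, for almost every $\xi$, at most $J$ reversals lead through scenes from $G$ to a scene $G'(\xi)$, in such a way that*

- *the vertices born are exactly $\xi_1,\dots,\xi_y$, each being born once;*
- *the positive increments of $U$ sum to at most $h$.*

*Then $P^J(G,\cdot)\ge n^{-80J}e^{-h}\Pr\{G'(\xi)\in\cdot\}$.*

*Proof.* Consider a prescribed reversal that changes $U$ by $\Delta$. By (5), its probability density with respect to the positions of the new vertices is at least

$$\tfrac1{16}(n+4)^{-6}e^{-\max(\Delta,0)}\ge n^{-7}e^{-\max(\Delta,0)}.$$

The chain also stays put with probability at least $n^{-7}$, by drawing the same point twice. So we may pad the route to exactly $J$ steps.

The sets are disjoint, so the trajectory determines $\xi$, and integration over $\xi$ counts no trajectory twice. Since $y\le3J$, the product set has volume at least $\delta^{9J}=n^{-72J}$. ∎

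The condition on births matters because a vertex that has died cannot be proposed again at the same position.

### Replacing a region

Write $d_R$ for the number of errors at sites in a set $R$.

Let $\mathcal T$ be a triangulation of $G$, and let $R$ be a union of $q\ge1$ of its triangles. Let $Q$ be another scene, and let $\mathcal S$ be a triangulation of $D$ in which both $R$ and $Q$ are unions of triangles. Denote by $S_1,\dots,S_p$ the triangles of $\mathcal S$ in $R\cap Q$.

The *replacement in $R$* is the random scene $G'$ that agrees with $G$ outside $R$, and inside $R$ is black exactly on independent random patches in $S_1,\dots,S_p$. By (11),

$$d_R(G')\le d_R(Q)+6p. \tag{12}$$

**Lemma 3.** *If $k(G)+3p+12pq\le n$ and $J\ge11(p+q)^2$, then*

$$P^J(G,\cdot)\ge\exp\{-4\beta J-3w\,d_R(Q)\}\Pr(G'\in\cdot).$$

*Proof.* Intersect the core of each $S_a$ with each triangle of $\mathcal T$ in $R$. Each intersection is convex with at most six sides, so it splits into at most four triangles. Draw an independent random patch in each of these.

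Call the resulting patches *small*, and those in the $S_a$ *large*. There are at most $4pq$ small patches. Each lies in the interior of a large patch and in the interior of a triangle of $\mathcal T$. All the cells involved are disjoint.

We pass from $G$ to $G'$ in three stages.

1. Reverse each small patch that lies in a white triangle of $\mathcal T$.
2. Triangulate each black triangle of $\mathcal T$ in $R$, using its corners and those of its small patches, so that these patches are faces. Reverse the other faces one at a time. Now $R$ is black exactly on the small patches.
3. Triangulate each large patch in the same way, and reverse the faces that are not small patches.

Within each stage, all edges belong to one plane graph. The vertices are almost surely generic, and at most $3p+12pq$ are added. Hence every intermediate state is a scene.

We check the condition on births. An interior point of one of these triangulations is a vertex of the current scene exactly when both colours occur at it.

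- A point of $V(G)$ is used only in stage 2, as a corner of a black triangle. The white sector that it had in $G$ is still white near it. So it is a current vertex whenever it is used.
- A corner of a small patch is born when first used. It then touches both colours until the end of stage 2. In stage 3 it is used only as a corner of a white triangle, while its small patch is black.
- A corner of a large patch is born when first used. Afterwards it touches a black face and the white surroundings of the patch.

Thus the corners of the patches are born once each, and nothing else is born.

A triangle containing $y$ small patches has $1+5y$ other faces. The number of reversals is therefore at most $p+q+40pq\le J$.

By (11), at most $6p+24pq\le30pq$ sites of $R\cap Q$ lie outside the small patches. At any other site, every change of colour is a change to the colour given by $Q$. A site changes colour at most twice, so it is spoiled at most once. Hence at most $d_R(Q)+30pq$ sites are spoiled along the route.

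Each reversed triangle has a single colour, so (10) applies at every step with $j=1$. We may therefore take

$$h=J(3\beta+21\log n)+3w\{d_R(Q)+30pq\}$$

in Lemma 2. Since $90pq\le3J$, the result follows from (4). ∎

### Finding a descent

Fix $Q$ with $m$ vertices and crossing number at most $s$, and put

$$\mathcal B=\{G:L(G)>200L(Q)\}.$$

**Lemma 4.** *There is an absolute constant $C_1$ such that the following holds when $n\ge C_1s^6$. For $\mu$-almost every $G\in\mathcal B$, there are an integer $j\ge1$ and a random scene $G'$, with law $\Gamma(G,\cdot)$, satisfying:*

*(a) the colouring $G'$ is obtained from $G$ by reversing at most $j$ triangles with corners in $V(G)\cup V(G')\cup F$;*

*(b) the set $V(G')\setminus V(G)$ determines $G'$ and has $\Lambda$-density at most $n^{72j}$;*

*(c) $U(G')\le U(G)-80j\log n$ almost surely;*

*(d) $P^J(G,\cdot)\ge e^{-5\beta J}\,\Gamma(G,\cdot)$ for every $J\ge C_1s^6$.*

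*Proof.* Let $k=k(G)$, and let $\mathcal T$ be a triangulation of $G$. After discarding a null set, we may assume that no vertex of $Q$ lies on an edge of $\mathcal T$, and no vertex of $G$ lies on an edge of $Q$.

*The regions.* We use the following theorem of Lipton and Tarjan (1980). There is an absolute $c_0$ such that, for every $r\ge1$, a planar graph on $N$ nodes has a set of at most $c_0N/\sqrt r$ nodes whose removal leaves components of at most $r$ nodes.

Apply this to the adjacency graph of the $2k+2$ triangles of $\mathcal T$, whose degrees are at most 3. Take as *regions* the components and the individual removed triangles. Let $b$ be the number of *cut edges*, that is, edges between different regions. Taking $r$ to be a sufficiently large absolute multiple of $s^2$, we obtain

$$sb\le(k+1)/608. \tag{13}$$

Overlay the cut edges, the edges of $Q$ and the sides of $D$, and complete the result to a triangulation $\mathcal S$. Each cut edge crosses at most $s$ edges of $Q$. So $\mathcal S$ has at most $m+2b+sb$ interior vertices, and at most $2m+2+6sb$ triangles.

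For a region $R$, let

- $q_R\le r$ be the number of its triangles in $\mathcal T$;
- $i_R$ be the number of vertices of $G$ in its interior;
- $m_R$ be the number of vertices of $Q$ in it;
- $p_R$ be the number of triangles of $\mathcal S$ in $R\cap Q$.

An interior vertex meets at least three triangles, so $i_R\le q_R$. Put $c_R=\beta(p_R+m_R)+w\,d_R(Q)$. A vertex of $G$ that is on no cut edge is interior to a region. Therefore

$$\sum_R i_R\ge k-2b,\qquad\sum_Rq_R=2k+2,\qquad\sum_Rc_R\le3L(Q)+6\beta sb. \tag{14}$$

Call $R$ *light* if $c_R\le\beta sr$, and *heavy* otherwise. Assume for now that $k\le n/2$.

*Descent by a replacement.* Suppose that a light region satisfies

$$\beta i_R+w\,d_R(G)\ge\beta q_R/8+4c_R. \tag{15}$$

Let $G'$ be the replacement in $R$, and let $j=p_R+q_R\le2sr$. Property (a) holds by construction. Property (b) holds because the new vertices are uniform in at most $3j$ disjoint cells of area at least $\delta^3$. Lemma 3 gives (d), since $w\,d_R(Q)\le\beta sr$ and $3p_R+12p_Rq_R\le15sr^2\le n/2$.

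For (c), note that $k(G')-k\le3p_R-i_R$ and $3n_s-n_c\le3d_R(G')-d_R(G)$. By (10), (12) and (15),

$$U(G')-U(G)\le-\beta q_R/8-\beta p_R+39j\log n\le-80j\log n.$$

*Descent by one patch.* Overlay $\mathcal T$ with $Q$, and complete the result to a triangulation $\mathcal T'$. Assign each site to one triangle of $\mathcal T'$ containing it, and count errors accordingly. Suppose that some $T\in\mathcal T'$ satisfies

$$w\,d_T(G)\ge4\beta+3w\,d_T(Q). \tag{16}$$

Then $G$ and $Q$ have opposite colours on $T$. Also $T$ contains more than two sites, so $|T|>\delta$.

Let $G'$ be obtained by reversing a random patch in $T$, and let $j=1$. This spoils at most $d_T(Q)$ sites and corrects at least $d_T(G)-6$. By (10), $U$ changes by at most $-\beta+27\log n$, which gives (c). Properties (a) and (b) are immediate, and Lemma 2 gives (d).

*One of these descents exists.* Suppose that neither does. A triangle of $\mathcal T$ containing $y$ vertices of $Q$ is divided into at most $1+3s+2y$ triangles of $\mathcal T'$. Summing the failure of (16) over a region gives

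$$w\,d_R(G)\le4\beta(4sq_R+2m_R)+3w\,d_R(Q).$$

For a heavy region the right side is at most $24c_R$, and $\beta i_R\le c_R$. For a light region (15) fails. Hence every region satisfies

$$\beta i_R+w\,d_R(G)\le\beta q_R/8+25c_R.$$

Summing, and using (14) and then (13), we get

$$L(G)\le76L(Q)+\tfrac14\beta(k+1)+152\beta sb\le76L(Q)+\tfrac12L(G).$$

So $L(G)\le152L(Q)$, which contradicts $G\in\mathcal B$.

*The case $k>n/2$.* Keep the same regions, but use the blank image in place of $Q$. Then $p_R=m_R=0$ and $\sum c_R\le wn\le\beta k/500$. By (13) and the first two relations in (14), some region has $\beta i_R\ge\beta q_R/8+4c_R$.

This region satisfies (15), and it is light because $i_R\le r$. Its replacement needs no new vertices, so Lemma 3 applies. Properties (a)–(d) follow as before. ∎

The next lemma shows that the fall in energy outweighs the number of scenes that can descend to the same place.

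**Lemma 5.** *As measures, $\int_{\mathcal B}\pi(dG)\,\Gamma(G,\cdot)\le3n^{-4}\pi$. In particular, $\pi(\mathcal B)\le3n^{-4}$.*

*Proof.* Let $Z$ be the normalising constant in (3), and restrict to those $G$ with a given value of $j$. By (b) and (c), the measure $\pi(dG)\Gamma(G,dG')$ has $\mu_2$-density at most $Z^{-1}e^{-U(G')}n^{-8j}$.

Now use the symmetry of (9), fixing $G'$ and $V_-=V(G)\setminus V(G')$. By (a), there are at most $(2n+4)^{3j}\le n^{4j}$ possibilities for $G$. Integration over $V_-$ contributes a factor of at most $e$. Finally, $e\sum_{j\ge1}n^{-4j}\le3n^{-4}$. ∎

### Proof of Theorem 1

Let $\nu_t$ be the law of $X_t$, let $f_t=(d\nu_t/d\pi)^{1/2}$, and let $H_t$ be the relative entropy of $\nu_t$ with respect to $\pi$. The sequence $H_t$ is non-negative and non-increasing, with $H_0=H$.

For an integer $J$, put $M(dG,dG')=\pi(dG)P^J(G,dG')$. The measure $f_t(G)^2M$ is the law of $(X_t,X_{t+J})$. By invariance, $f_{t+J}(G')^2M$ is also a probability measure. The relative entropy of the first with respect to the second is $H_t-H_{t+J}$. Relative entropy dominates squared Hellinger distance, so

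$$\int\{f_t(G)-f_{t+J}(G')\}^2\,dM\le H_t-H_{t+J}. \tag{17}$$

Take $J\ge C_1s^6$, and integrate the inequality

$$f_t(G)^2\le2\{f_t(G)-f_{t+J}(G')\}^2+2f_{t+J}(G')^2$$

against $I(G\in\mathcal B)\,\pi(dG)\Gamma(G,dG')$. We bound the first term by (d) and (17), and the second by Lemma 5. The result is

$$\nu_t(\mathcal B)\le2e^{5\beta J}(H_t-H_{t+J})+6n^{-4}. \tag{18}$$

The sum of $H_t-H_{t+J}$ over all $t\ge0$ is at most $JH$. Averaging (18) with $J=\lceil C_1s^6\rceil$ proves (7).

Since $\theta$ is binary, $\sum_i|\hat\theta(x_i)-\theta_i|$ is the time average of $d(X_t)$. Now $d(X_t)$ is at most $200L(Q)/w$ outside $\mathcal B$, and at most $n$ on $\mathcal B$. This gives (8). ∎

### Proof of Theorem 2

The scene $Q$ has at most $3m+5$ edges, so we may take $s=3m+5$. If $G\notin\mathcal B$, then $k(G)+1\le200(m+1)$.

For such $G$, apply Lemma 3 with $R=D$ and with $\mathcal S$ a fixed triangulation of $Q$. Here $p+q\le402(m+1)$, and the law $\rho$ of the replacement does not depend on $G$. For $J$ a sufficiently large absolute multiple of $(m+1)^6$, we therefore have both (18) and

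$$P^J(G,\cdot)\ge e^{-5\beta J}\rho\qquad(G\notin\mathcal B). \tag{19}$$

Since $\sum_t(H_t-H_{t+J})\le JH$, some $t\le n^4Je^{5\beta J}(1+H)$ satisfies $e^{5\beta J}(H_t-H_{t+J})\le n^{-4}$. By (18), $\nu_t(\mathcal B)\le8n^{-4}$.

Put $a=\int f_{t+J}\,d\rho$. By (17), (19) and Jensen's inequality,

$$\int_{\mathcal B^c}(f_t-a)^2\,d\pi\le n^{-4}.$$

Since $\int f_t^2\,d\pi=1$ and $\pi(\mathcal B)\le3n^{-4}$, this forces $a\le2$. Hence

$$\int_{\mathcal B}(f_t-a)^2\,d\pi\le\nu_t(\mathcal B)+a^2\pi(\mathcal B)\le20n^{-4}.$$

It follows that $1-(\int f_t\,d\pi)^2=\operatorname{var}_\pi(f_t)\le21n^{-4}$. By Le Cam's inequality, the left side bounds the squared total variation distance between $\nu_t$ and $\pi$. That distance is thus at most $1/n$, and it cannot increase at later times. ∎

### Proof of the Corollary

We first pass from errors at the sites to area. Suppose that a class of sets cuts out at most $N$ subsets of any $2n$ points, and let $\hat p(A)$ be the fraction of sites in $A$. The relative deviation inequality (Anthony and Shawe-Taylor, 1993) states that

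$$\Pr\{|A|-\hat p(A)>\eta|A|^{1/2}\text{ for some }A\text{ in the class}\}\le4Ne^{-n\eta^2/4}.$$

Outside this event, $|A|\le2\hat p(A)+\eta^2$ throughout the class.

For the sets $G\triangle O$ with $k(G)=k$, we may take $N=(2n)^{6(2k+2)}$. Choose $\eta^2$ to be a large multiple of $(k+1)\log n/n$, and sum over $k$. With probability at least $1-1/n$, every scene then satisfies $|G\triangle O|\le c(\sigma)L(G)/n$.

Combining this with (6) and (7) gives

$$\mathcal R\le c(\sigma)\left[\,|Q\triangle O|+\{k(Q)+1\}\frac{\log n}n\right] \tag{20}$$

for any deterministic $Q$ of crossing number at most $s$, once $\tau\ge n^{C''s^6}$ with $C''$ absolute.

For (ii), take $Q$ to be a sufficiently small generic perturbation of $O$, and take $s=m$.

For (i), recall that every convex subset of $D$ is within area $O(m^{-2})$ of a convex polygon with at most $m$ vertices (see Brunel, 2013). Choose $\ell$ such polygons in the interior of $D$ and in general position, and combine them as in the definition of $O$. Two of their boundaries cross at most $2m$ times, so the result has at most $2\ell^2m$ vertices.

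Each side of a polygon is divided into at most $2\ell-1$ pieces. A line contains at most one such side, and meets each of the other boundaries in at most two points. So it meets at most $10\ell$ closed edges, counting the sides of $D$. By compactness, this bound survives a small displacement that makes the vertices generic.

We obtain a scene $Q$ with $s\le10\ell$ and $|Q\triangle O|=O(\ell m^{-2})$. Taking $m=\lceil(n/\log n)^{1/3}\rceil$ in (20) proves (i). ∎

### Proof of Theorem 3

Let $Y$ be the union of a triangle and a disjoint convex $(k-5)$-gon in the interior of $D$, with no three of the $k-2$ corners collinear. Call the lines of its sides the *side lines*.

For $v\in D^k$, let $[v]$ be the region enclosed, under the even–odd rule, by the closed path through $v_1,\dots,v_k$. The function $\varphi(v)=|[v]\triangle Y|$ is continuous. It vanishes exactly when the edges of $v$ sum to $\partial Y$ modulo 2.

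*The zeros of $\varphi$ are finite in number.* At a zero, each of the $k-2$ side lines carries a non-degenerate edge. Choose one on each line, leaving two spare edges. There are two cases.

Suppose that neither spare edge is a non-degenerate segment of a side line. Then the chosen edges are exactly the sides of $Y$. The spare edges must lead from one component to the other and back, so every vertex is a corner of $Y$.

Otherwise all non-degenerate edges lie on side lines, since a single edge elsewhere could not be cancelled. The path then passes from a side line of one component to a side line of the other at some point $x$. This point is not a corner, so each of the two lines carries at least two edges. They must carry exactly two, joining $x$ to the ends of the corresponding side, and all other edges are sides of $Y$.

In both cases every vertex is an intersection of two side lines, which proves finiteness.

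*Distinct zeros differ in at least two vertices.* Suppose that two zeros $v$ and $v'$ differ only at index $i$. Then the paths $v_{i-1}v_iv_{i+1}$ and $v_{i-1}v_i'v_{i+1}$ agree modulo 2. This requires either $v_{i-1}=v_{i+1}$ or that the four points be collinear. In both cases the whole segment from $v$ to $v'$ consists of zeros, contradicting finiteness.

*The trap.* Let $\eta$ be less than a third of the least distance between distinct intersections of side lines. For each zero $u$, let

$$B(u)=\{v\in D^k:\max_i\|v_i-u_i\|\le\eta\}.$$

No single-vertex move connects two different sets $B(u)$. By compactness, $\varphi\ge\kappa$ outside their union, for some $\kappa>0$.

Fill the gap between the components of $Y$ within a thin strip along an outer common tangent. This gives a simple $k$-gon. As the strip narrows, the polygon tends to a zero in which the two points of tangency each occur twice. The two outer tangents give zeros $u$ and $u'$ with different repeated pairs.

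Choose a simple $k$-gon $O\in B(u')$, with no three collinear vertices, such that $\varphi(O)<\kappa/8$. Choose a nonempty open set $W\subset B(u)$ of simple $k$-gons on which $\varphi<\kappa/8$. Put $\psi(v)=|[v]\triangle O|$.

If $\psi(v)=0$, then the vertices of $v$ are the $k$ corners of $O$. This is impossible in $B(u)$, because $u$ and $u'$ repeat different pairs. Hence $c=\min_{B(u)}\psi>0$. Moreover, $\psi<\kappa/4$ on $W$, and $\psi>7\kappa/8$ outside the union of the sets $B(\cdot)$.

*The time to escape.* Simple $k$-gons cut out at most $n^{6k}$ subsets of the sites. The uniform law of large numbers and a Gaussian union bound therefore give, in probability and uniformly over these polygons,

$$U(v)=\text{constant}+\frac{n\,\psi(v)}{2\sigma^2}+o(n).$$

The supremum of the density of $X_t$ with respect to the invariant distribution cannot increase with $t$. Hence, with probability tending to one over the data, for every $t$,

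$$\Pr\Big\{X_t\notin\bigcup B(\cdot)\Big\}\le\frac{\exp\{-n\kappa/(4\sigma^2)\}}{\operatorname{vol}(W)}.$$

The chain cannot leave $B(u)$ without leaving this union. Summing over $t\le e^{c'n}$, with $c'=\kappa/(12\sigma^2)$, completes the proof. ∎
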